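\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Almost-Linear-Time Approximation of TTL Cache Hierarchies with Network Delays and Many Small, Non-Identical Sub-Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study trees of Time-to-Live (TTL) caches in which a fetch takes a random time and a cache has to wait for its parent. The exact Markov model of such a tree is exponentially large. Elsayed and Rizk lump $n$ identical sibling sub-trees with $m$ states each into $\binom{n+m-1}{m-1}$ states, but their method gives no reduction when all sub-trees differ.

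We remove the symmetry requirement at the price of a prescribed error $\eps$. Consider $n$ sub-trees with a bounded number of states, attached to a top part with a bounded number of states. Requests are Markovian, TTLs are exponential, delays are of phase type, and all rates lie in a fixed interval $[1/\kappa,\kappa]$. We give a deterministic algorithm that represents the steady state by $(n/\eps)^{o(1)}$ product distributions and computes all hit probabilities to within $\eps$ in $n^{1+o(1)}\eps^{-o(1)}$ real operations. Exact lumping cannot achieve this. An exact linear model that is affine in the TTL rate of the root needs $3^n$ states for some two-level trees, and $\binom{n+2}{2}$ states for some with identical leaves.
\end{abstract}

\section{Introduction}

A TTL cache keeps an object until a timer expires. After a miss it fetches the object from its parent, which may have to fetch it in turn. When these fetches are slow compared with the requests, they change the hit probability considerably. They also make the analysis harder. Misses travel up the tree while waiting is passed down, so siblings influence each other through their parent.

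Elsayed and Rizk~\cite{ER} describe such a hierarchy exactly by a Markov arrival process (MAP). In their model $n$ sibling sub-trees with $m$ states each contribute $m^n$ states. Their main theorems show that, if the sub-trees are identical, these states can be lumped into
\begin{equation}\label{eq:lump}
N_p=\binom{n+m-1}{m-1}
\end{equation}
classes. For fixed $m$ this is of order $n^{m-1}$. The argument needs exact symmetry, so it no longer applies once every leaf has its own request rate or link delay.

In this paper we keep $m$ fixed, as in the polynomial bound of~\cite{ER}, and let all sub-trees differ in shape and in rates. We require the rates to lie in a fixed interval and the part of the tree above the sub-trees to have bounded size. Our contributions are the following.
\begin{itemize}
\item For accuracy $\eps$ we replace the $m^n$ states by
\[
N=\exp\big(O(D^{1-1/(2d+3)}\log^3 D)\big),\qquad D=2+\log(n/\eps),
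\]
product distributions, where $d<m^2$ bounds the number of transitions of one sub-tree. These distributions, and from them all hit probabilities, are computed deterministically in $O(nN)$ real operations (Theorem~\ref{thm:main} and Corollary~\ref{cor:hit}). For $\eps=n^{-a}$ with any fixed $a$ we have $N=n^{o(1)}$, which is asymptotically smaller than~\eqref{eq:lump} although no symmetry is used.
\item For a root with $n$ exponential leaves we bound the size of every exact linear model that is affine in the TTL rate of the root. In the worst case it is at least $3^n$, and at least~\eqref{eq:lump} with $m=3$ if the leaves are identical (Theorem~\ref{thm:lower}).
\end{itemize}
The upper bound is asymptotic. Its constants are large, and we make no claim about running times on small instances.

Sect.~\ref{sec:related} reviews earlier work and Sect.~\ref{sec:model} defines the model. Sect.~\ref{sec:product} expresses the dynamics through product distributions, and Sect.~\ref{sec:algo} shows that few of them suffice. Sect.~\ref{sec:lower} treats exact reductions and Sect.~\ref{sec:concl} concludes. Four proofs are deferred to the appendix.

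\section{Background and Related Work}\label{sec:related}

\subsection{Models of TTL cache hierarchies}
Fofack et al.~\cite{Fofack} analyze TTL trees with a renewal approximation of merged miss streams. Berger et al.~\cite{Berger} give an exact MAP model for zero delay, where the evolution of a sub-tree does not depend on its parent. The model of~\cite{ER} adds random delays and the lumping~\eqref{eq:lump}. Elsayed, Geyer and Rizk~\cite{EGR} later use it to optimize TTLs. They report a cost exponential in the number of caches and turn to a graph neural network for large trees.

\subsection{State space reduction without symmetry}
Quasi-lumpability~\cite{FM}, lumping by local symmetries~\cite{KADK} and general aggregation bounds~\cite{MS} quantify the error of a given reduction. Refined mean-field approximations~\cite{Ying} allow heterogeneous components, with an error governed by the system size. Matrix product methods~\cite{BDF} compress dynamics on trees with an adjustable truncation. To our knowledge, none of these gives a bound polynomial in $n$ and $1/\eps$ on the size of a reduced model for the hierarchies studied here. Plain simulation needs of order $\eps^{-2}$ samples.

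\textit{How our result differs from \cite{ER,EGR}:} The lumping in~\cite{ER} is exact and holds for all rates. We accept an error and bound the rates. In return we need no symmetry, and the size is subpolynomial in both $n$ and $1/\eps$.

Several of our tools are known. Conditioning on a small part of a system to make the rest independent is the idea of Rao--Blackwellized filtering~\cite{Doucet}. Pruning a weighted point set by matching moments on small patches is the recombination method of Litterer and Lyons~\cite{LL}. Complex neighborhoods of positive cones appear in Rugh~\cite{Rugh}. We also use Birkhoff's contraction theorem~\cite{Birkhoff}, a coupling in the style of~\cite{HMS}, the path exchange of Karlin and McGregor~\cite{KM}, and the counting of analytic functions by their Taylor coefficients~\cite{KT}. The new steps are a stability bound that is independent of $n$ (Lemma~\ref{lem:stable}) and two bounds on the set of conditional distributions that can occur (Lemmas~\ref{lem:dim} and~\ref{lem:cover}).

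\section{System Model and Problem Statement}\label{sec:model}

We follow one object in a rooted tree of caches. The leaves receive requests from independent irreducible MAPs of positive rate. A cache is in state $1$ (object stored), in state $0$ (object absent), or fetching. TTLs are exponential. Each delay is of phase type with one initial phase that is never re-entered, as for exponential, Erlang and Coxian distributions. The rules are as follows.
\begin{itemize}
\item An expiry moves a cache from $1$ to $0$. The end of a fetch moves it to $1$.
\item A request climbs from its leaf for as long as it meets caches in state $0$, and puts each of them into its initial fetch phase.
\item A cache cannot leave its initial phase while its parent is fetching.
\end{itemize}
A request is a \emph{system miss} if, just after it, all caches from its leaf to the root are fetching. Otherwise it is a hit. For exponential delays these are the rules of~\cite{ER}. For several phases we adopt the convention, not spelled out there, that a fetch which has left its initial phase is not interrupted.

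A \emph{core} is a set of non-leaf caches that contains the root and is closed under taking parents. Removing it leaves sub-trees $1,\dots,n$. For a core cache $v$, let $I_v$ be the set of sub-trees whose top cache is a child of $v$. The setting of~\eqref{eq:lump} is the case of a single core cache and identical sub-trees.

Let $Q_i$ be the generator of sub-tree $i$ when its parent is not fetching, and $R_i$ its generator when the parent is fetching. Let $B_i$ contain the rates of those transitions in which the top cache leaves state $0$, and put $A_i=Q_i-B_i$. Every off-diagonal entry of $A_i$, $B_i$ or $R_i$ is either zero or the corresponding entry of $Q_i$.

\begin{assumption}\label{ass}
Each sub-tree has at most $m$ states, and the core has at most $m$ joint states. The non-zero off-diagonal entries of all $Q_i$, and the TTL and delay-phase rates of the core, lie in $[1/\kappa,\kappa]$.
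\end{assumption}

Let $d<m^2$ be the largest number of non-zero off-diagonal entries of a $Q_i$. Throughout, $c$ and $C$ are positive constants that depend only on $m$ and $\kappa$ and may change from line to line.

\begin{lemma}\label{lem:reach}
Some state of sub-tree $i$ can be reached from every state by transitions of $R_i$.
\end{lemma}

The proof is in Sect.~\ref{app:reach}. The transitions of $R_i$ are always enabled. Hence $Q_i$ has one closed class, which the sub-tree eventually enters, and we discard all other states. Then $Q_i$ is irreducible and $B_i\ne0$.

A state of the hierarchy is $(x,y_1,\dots,y_n)$, where $x$ is the state of the core. Let $\pi$ be the stationary distribution, which is unique by Lemma~\ref{lem:mix} below. Our problem is to compute $\pi f$ for \emph{additive} functions $f=\sum_if_i(x,y_i)$. Miss rates and occupancies are of this form. We count as one operation an arithmetic operation or comparison of real numbers, an elementary function, or the exponential of a matrix of order at most $m$.

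\section{Exact Representation by Product Distributions}\label{sec:product}

\subsection{Rounds and profiles}
For $i\in I_v$, let $G_i^x$ be $Q_i$, $A_i$ or $R_i$ according as $v$ is in state $1$, in state $0$ or fetching. If $x_v=0$, a $B_j$-transition of a sub-tree $j\in I_v$ sends a request into the core and moves the core to a state $x^v$. We refer to this event as a \emph{call} by $j$. With $\nu=2\kappa m$, the generator of the hierarchy is
\[
\bG+\bB+\nu(\bU-I).
\]
Here $\bG$ keeps $x$ fixed and acts as the Kronecker sum $\bigoplus_iG_i^x$, and $\bB$ contains the calls. The stochastic matrix $\bU$ performs the expiries and phase changes of the core. Its diagonal entries are at least $1/2$ and its non-zero entries are at least $c$.

A \emph{round} applies $\bU$ and then runs $\bG+\bB$ for an exponential time of rate $\nu$. Each call reduces the number of core caches in state $0$, so a round has fewer than $m$ calls. Its transition matrix is
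\begin{equation}\label{eq:P}
\bP=\nu\bU(\nu I-\bG-\bB)^{-1}=\bU\sum_{j<m}\bL^j\bT,\qquad
\bT=\nu(\nu I-\bG)^{-1},\quad \bL=(\nu I-\bG)^{-1}\bB .
\end{equation}
Stationarity reads $\pi(\nu I-\bG-\bB)=\nu\pi\bU$, so $\pi\bP=\pi$.

\begin{definition}
A \emph{profile} is a tuple $q=(q_1,\dots,q_n)$ of non-zero, non-negative row vectors, one for each sub-tree. With a core state $x$ it defines the product distribution
$[x,q]=\delta_x\otimes\bigotimes_i q_i/(q_i\one)$.
\end{definition}

Given $x$ and $q$, put
\[
q_i(t)=q_ie^{tG_i^x},\qquad h_i(t)=\frac{-q_i(t)G_i^x\one}{q_i(t)\one},\qquad H=\sum_ih_i,\qquad \Lambda(t)=\int_0^tH(s)\,ds .
\]
The vector $-G_i^x\one$ is $B_i\one$ if the parent of sub-tree $i$ is in state $0$, and zero otherwise. Thus $h_i$ is the intensity of calls by $i$. Let $q^j(t)$ be $q(t)$ with its $j$th vector multiplied by $B_j$. Since $q_i(t)\one=(q_i\one)\exp(-\int_0^th_i)$,
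\begin{align}
[x,q]\bT&=\int_0^\infty\nu e^{-\nu t-\Lambda(t)}\,[x,q(t)]\,dt,\label{eq:T}\\
[x,q]\bL&=\int_0^\infty e^{-\nu t-\Lambda(t)}\sum_{v:x_v=0}\ \sum_{j\in I_v}h_j(t)\,[x^v,q^j(t)]\,dt,\label{eq:L}
\end{align}
where terms with $h_j(t)=0$ are omitted. So a round turns a product distribution into a mixture of product distributions.

\subsection{Stability under relative perturbations}
For a complex array $\tilde M$ and a non-negative array $M$, write $\tilde M\approx_\eta M$ if $|\tilde M-M|\le\eta M$ entrywise. Multiplying both sides by a non-negative matrix preserves this relation. More generally, when two such relations are multiplied, the factors $1+\eta$ multiply. The next lemma is proved in Sect.~\ref{app:matrix}.

\begin{lemma}\label{lem:matrix}
Let $G\in\{Q_i,A_i,R_i\}$ and $t>0$.
\begin{enumerate}
\item[(a)] If $\tilde G$ is complex and $|\tilde G-G|\le\eta|G|$ entrywise, then $e^{t\tilde G}\approx_{\eta'}e^{tG}$ with $\eta'=e^{C\eta(1+t)}-1$.
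\item[(b)] The non-zero entries of $e^{tG}$ are at least $c\min(1,t)^me^{-Ct}$. All entries of $e^{tQ_i}$ are at least $c\min(1,t)^m$.
\item[(c)] For $1/3\le t\le1$, some column of $e^{tR_i}$ has all entries at least $c$, and $e^{tA_i}\one\le(1-c)\one$.
\end{enumerate}
\end{lemma}

Changing each of $n$ factors by a small amount can change their product by a large amount in total variation. We therefore measure errors in a weaker norm.

\begin{definition}
A tuple $\tilde q$ of complex vectors is \emph{admissible} if $\tilde q\approx_{1/10}q$ for some profile $q$. For a function $\varphi$ and a signed measure $\sigma$ on the states of the hierarchy, put
\[
\|\varphi\|_*=\sup_{x,\ \tilde q\text{ admissible}}\big|[x,\tilde q]\varphi\big|,\qquad
\|\sigma\|_\circ=\sup_{\|\varphi\|_*\le1}|\sigma\varphi| .
\]
\end{definition}

Point masses are product distributions, so $\|\varphi\|_\infty\le\|\varphi\|_*$ and $\|\sigma\|_\circ\le\|\sigma\|_1$. Each factor of $[x,\tilde q]$ has sum $1$ and $\ell_1$-norm at most $11/9$. Hence an additive function satisfies
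\begin{equation}\label{eq:additive}
\|f\|_*\le\tfrac{11}{9}\textstyle\sum_i\|f_i\|_\infty .
\end{equation}

\begin{lemma}\label{lem:stable}
In the norm $\|\cdot\|_\circ$, the operators $\bU$, $\bT$, $\bL$ and $\bP$ have norms at most $1$, $1$, $2$ and $2^m$, respectively.
\end{lemma}
\begin{proof}
By duality it suffices to bound their action on a function with $\|\varphi\|_*\le1$. The matrix $\bU$ only averages over $x$. Let $\tilde q\approx_{1/10}q$. Then $\tilde q(t)\approx_{1/10}q(t)$ and $\tilde q^j(t)\approx_{1/10}q^j(t)$, and \eqref{eq:T}--\eqref{eq:L} remain valid for $\tilde q$. The numerator and the denominator of $h_i$ each change by a relative amount of at most $1/10$. Therefore
\begin{equation}\label{eq:hazard}
|\tilde h_i(t)-h_i(t)|\le\tfrac29h_i(t),
\end{equation}
and $\operatorname{Re}\tilde\Lambda\ge\frac79\Lambda$. It follows that $|[x,\tilde q]\bT\varphi|\le1$ and
\[
\big|[x,\tilde q]\bL\varphi\big|\le\int_0^\infty\tfrac{11}{9}H(t)e^{-7\Lambda(t)/9}\,dt\le\tfrac{11}{7}.
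\]
The bound for $\bP$ follows from~\eqref{eq:P}.
\end{proof}

\subsection{Convergence to the steady state}
Although the sub-trees interact, a logarithmic number of rounds suffices. The proof is in Sect.~\ref{app:mix}.

\begin{lemma}\label{lem:mix}
For all probability distributions $\sigma,\sigma'$ and all $K\ge0$, we have $\|\sigma\bP^K-\sigma'\bP^K\|_1\le Cne^{-cK}$.
\end{lemma}

\section{Performance Metrics through Recombination}\label{sec:algo}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $0<\eps<1$, and put $D=2+\log(n/\eps)$. There is a constant $C=C(m,\kappa)$ such that, with
\[
N=\exp\big(CD^{1-1/(2d+3)}\log^3D\big),
\]
a deterministic algorithm computes in at most $nN$ operations a signed combination $\sigma$ of at most $N$ product distributions that satisfies
\[
|\sigma f-\pi f|\le\eps\sum_i\|f_i\|_\infty\qquad\text{for every additive }f=\sum_if_i(x,y_i).
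\]
\end{theorem}

\begin{corollary}\label{cor:hit}
Under Assumption~\ref{ass} with $m$ and $\kappa$ fixed, the system hit probability, the hit probability of every leaf's requests and the occupancy of every cache can be computed to within $\eps$ in $O(nN)=n^{1+o(1)}\eps^{-o(1)}$ operations in total.
\end{corollary}
\begin{proof}
Take a leaf of sub-tree $i$ with request rate $r(y_i)$ and mean rate $\lambda$. By Lemma~\ref{lem:matrix}(b) the stationary probabilities of $Q_i$ are at least $c$, so $\lambda\ge c\max r$. The rate $g(x,y_i)$ of system misses at this leaf is at most $r(y_i)$. Its hit probability is $1-\pi g/\lambda$, and $\|g/\lambda\|_\infty\le C$. An occupancy is the mean of an indicator function of one pair $(x,y_i)$. Apply Theorem~\ref{thm:main} with $c\eps$, which only changes the constant in $N$. Each of these $O(n)$ quantities is evaluated under $\sigma$ in $O(N)$ operations. The system hit probability is a weighted average over the leaves.
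\end{proof}

For example, if the sub-trees are single leaves with Poisson requests and exponential delays, then $d=3$ and the exponent of $D$ is $8/9$. In general $N=n^{o(1)}$ holds down to the superpolynomially small error $\eps=\exp(-(\log n)^{1+1/(2d+3)})$.

For the proof we may assume, by decreasing $\eps$, that $D$ exceeds a large constant. By Lemma~\ref{lem:mix} there is $K\le CD$ such that $K$ rounds bring every distribution within $\eps/2$ of $\pi$ in $\ell_1$. Put
\[
W=\lceil D\log^2D\rceil,\qquad \ell=W^{1/(2d+3)},\qquad \tau=\ell^2 .
\]
We use freely that $n\le e^D$, $2mK\le W$ and $\log W\le\ell$, and that $W^{CK}\le e^{W/10}$ for each of the constants $C$ that occur.

\subsection{Propagating particles}
A \emph{particle} $(w,x,q,\gamma)$ represents the signed measure $w[x,q]$, and a list of particles represents the sum of these measures. The integer $\gamma\ge0$ is the \emph{cost} of the particle and records how unusual its history is. The \emph{potential} of a list is $\Phi=\sum|w|e^{\gamma/2}$. The initial particle has $w=1$, $\gamma=0$, all core caches in state $1$, and $q_i=u_i$, the uniform distribution.

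We need two numerical rules. First, cover $[e^{-2W},W]$ by at most $CW^3$ consecutive intervals $[s,(1+W^{-2})s]$, starting at $e^{-2W}$. On each interval use Fej\'er's first quadrature rule with $4W$ nodes. It has explicit positive weights and is exact for polynomials of degree below $4W$~\cite{Fejer}. The resulting nodes $t_a\le2W$ and weights $\alpha_a$ satisfy
\begin{equation}\label{eq:weights}
\sum_a\alpha_a\le2W,\qquad \sum_a\alpha_a/t_a\le CW,\qquad \sum_{a:\,t_a<e^{-\tau}}\alpha_a\le2e^{-\tau}.
\end{equation}
Second, let $\chi_b=(1-\cos(\pi b/W))/2$ for $0\le b\le W$. Let $\beta_b$ be the derivative at $0$ of the $b$th Lagrange polynomial for these points. Then $\sum_b\beta_b\Psi(\chi_b)=\Psi'(0)$ for polynomials $\Psi$ of degree at most $W$. The signs of the $\beta_b$ alternate, so taking for $\Psi$ the Chebyshev polynomial $T_W(1-2\chi)$ gives $\sum_b|\beta_b|=2W^2$.

A particle $(w,x,q,\gamma)$ has three kinds of successors.
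\begin{itemize}
\item Its $\bU$-successors are $(w\bU_{xx'},x',q,\gamma)$ for all $x'$ with $\bU_{xx'}>0$.
\item It has one $\bT$-successor for each node $t_a$, with core state $x$, profile $q(t_a)$ and weight $w\alpha_a\nu e^{-\nu t_a-\Lambda(t_a)}$. The cost increases by $\lceil\Lambda(t_a)+\tau\rceil$ if $t_a<e^{-\tau}$, and by $\lceil\Lambda(t_a)\rceil$ otherwise.
\item It has one $\bL$-successor for each $a$, each $b$ and each $v$ with $x_v=0$ and $I_v\neq\emptyset$. Put $Z_a=H(t_a)+W^2$ and $\zeta=\chi_b/Z_a$. The core state is $x^v$. The profile is $q(t_a)$ with $q_i(t_a)$ multiplied by $I+\zeta B_i$ for all $i\in I_v$. The cost increases by $\lceil\Lambda(t_a)\rceil$, and the weight is
\[
w\,\alpha_ae^{-\nu t_a-\Lambda(t_a)}Z_a\beta_b\prod_{i\in I_v}\big(1+\zeta h_i(t_a)\big).
\]
\end{itemize}
The last rule treats all sub-trees in $I_v$ alike. It avoids recording which of them made the call.

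\begin{lemma}\label{lem:step}
Let $\mathbf S\in\{\bU,\bT,\bL\}$. A particle has at most $W^C$ $\mathbf S$-successors. Their potential is at most $W^C|w|e^{\gamma/2}$, and they represent $w[x,q]\mathbf S$ up to an error $|w|e^{-W}$ in $\|\cdot\|_\circ$.
\end{lemma}
\begin{proof}
The count and the case $\mathbf S=\bU$ are clear. Let $w=1$ and normalize each $q_i$ to sum $1$.

\emph{Potential.} For $t\le2W$ and $(1-W^{-2})t\le s\le t$, Lemma~\ref{lem:matrix}(a) with $\tilde G=(s/t)G_i^x$ gives $q(s)\approx_{1/10}q(t)$. As in~\eqref{eq:hazard}, $H(s)\ge\frac79H(t)$, and so $H(t)\le2W^2\Lambda(t)/t$. With~\eqref{eq:weights} this yields
\begin{equation}\label{eq:Z}
\sum_a\alpha_aZ_ae^{-\Lambda(t_a)/2}\le CW^3 .
\end{equation}
The product in the weight of an $\bL$-successor is at most $e$. So~\eqref{eq:Z} bounds the potential for $\bL$, and~\eqref{eq:weights} bounds it for $\bT$.

\emph{Quadrature.} Apply the integrand of \eqref{eq:T} or~\eqref{eq:L} to a function with $\|\varphi\|_*\le1$. The result $F(t)$ is $\nu e^{-\nu t}[x,q]e^{t\bG}\varphi$ or $e^{-\nu t}[x,q]e^{t\bG}\bB\varphi$, an entire function of $t$. For $t\ge0$ we have $|F(t)|\le Cne^{-\nu t}$, so the uncovered times contribute at most $Cne^{-2W}$.

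Let $t$ be the midpoint of an interval and let $|z-t|\le2W^{-2}t$. Put $\tilde G_i=(z/t)G_i^x$. By Lemma~\ref{lem:matrix}(a), $q_ie^{s\tilde G_i}\approx_{1/10}q_i(s)$ for $0\le s\le t$. The logarithmic derivative of $q_ie^{s\tilde G_i}\one$ in $s$ is therefore $-(z/t)(1+\vartheta)h_i(s)$ with $|\vartheta|\le2/9$. Its real part is not positive, so $|q_i(z)\one|\le1$. Hence the factor $e^{-\Lambda(z)}=\prod_iq_i(z)\one$ has modulus at most $1$. Since $q(z)$ and the $q^j(z)$ are admissible, $|F(z)|\le Cn$. By Cauchy's estimate, $F$ is within $Cn4^{-4W}$ of a polynomial of degree below $4W$ on the interval. The weights are positive, so the total quadrature error is at most $CnW4^{-4W}$.

\emph{Calls.} Fix $a$ and $v$, and let $p_i$ be $q_i(t_a)$ normalized. Consider the measure-valued polynomial
\[
\Psi(\chi)=\delta_{x^v}\otimes\bigotimes_{i\notin I_v}p_i\otimes\bigotimes_{i\in I_v}p_i(I+\chi B_i/Z_a).
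\]
The inner sum in~\eqref{eq:L} at $t_a$ equals $Z_a\Psi'(0)$. The $\bL$-successors replace it by $Z_a\sum_b\beta_b\Psi(\chi_b)$. The coefficient of $\chi^k$ in $\Psi$ has $\ell_1$-norm at most $(H(t_a)/Z_a)^k/k!\le1/k!$. So the replacement errs by at most $2W^2Z_a\sum_{k>W}1/k!\le Z_ae^{-2W}$. By~\eqref{eq:Z} these errors total at most $CW^3e^{-2W}$. All errors together are below $e^{-W}$.
\end{proof}

\subsection{The size of the set of profiles}
Following~\eqref{eq:P}, a round takes a $\bU$-successor, then fewer than $m$ $\bL$-successors, and then a $\bT$-successor. A particle and its profile are \emph{reachable} if the particle arises from the initial one in at most $K$ rounds and has cost at most $W$. The weight plays no role in this definition. We fix one such history for each reachable profile.

For each core cache $v$ the history defines a \emph{word}, and for every $i\in I_v$ the vector $q_i$ is $u_i$ times the product of the letters of this word. A letter is one of $e^{tQ_i}$, $e^{tA_i}$, $e^{tR_i}$ with \emph{duration} $t\in[e^{-2W},2W]$, or a \emph{mark} $I+\zeta B_i$ with $\zeta\in[e^{-2W},W^{-2}]$ and duration zero. Marks with $\zeta=0$ are omitted. The kinds and parameters of the letters are the same for all $i\in I_v$. There are at most $W$ letters. By Lemma~\ref{lem:matrix}(b), the non-zero entries of $q_i/(q_i\one)$ are at least $e^{-CW^2}$.

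The \emph{pattern} of sub-tree $i$ consists of the sizes and supports of $Q_i$, $B_i$ and $R_i$. There are at most $C$ patterns. Let $\theta_i$ list the non-zero off-diagonal entries of $Q_i$. For a given pattern, $Q_i$, $A_i$, $B_i$ and $R_i$ are linear functions of $\theta_i$. Two sub-trees lie in the same \emph{cell} if they have the same parent, the same pattern and the same vector $\lfloor W^4\log\theta_i\rfloor$. There are at most $W^C$ cells.

Within a cell we have $q_i=q(\theta_i)$ for one entire function $q(\theta)$. Let $\theta^0$ be the rate vector of one member. The sum of $1+t$ over all letters is at most $3W^2$, so Lemma~\ref{lem:matrix}(a) gives
\begin{equation}\label{eq:cell}
q(\theta)\approx_{C/W}q(\theta^0)\qquad\text{for all complex }\theta\approx_{W^{-3}}\theta^0 .
\end{equation}
The same holds at every intermediate time of the history. All members of the cell satisfy $\theta_i\approx_{2W^{-4}}\theta^0$.

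Let $\xi(q)$ be the vector with coordinates $\log(q_i(y)/q_i\one)$, indexed by a sub-tree $i$ and one of its states $y$. We set a coordinate to $0$ if $q_i(y)=0$. Let $V$ be the space of vectors which, for each cell and each $y$, are polynomials of degree at most $W$ in $\theta_i$. Then $\dim V\le W^C$. Let $\Pi$ be the orthogonal projection onto $V$.

\begin{lemma}\label{lem:dim}
Every reachable profile satisfies $\|\xi(q)-\Pi\xi(q)\|_\infty\le e^{-2W}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:cell} the support of $q_i$ is constant on a cell. For $y$ in this support, the coordinate of $\xi$ is holomorphic in $\theta$ on the polydisc in~\eqref{eq:cell}, and it differs there by at most $1$ from its value at $\theta^0$. At a member of the cell, its homogeneous Taylor term of degree $k\ge1$ is thus at most $(2/W)^k$. So $\xi(q)$ is within $(2/W)^W$ of $V$ in the maximum norm. Passing to the orthogonal projection loses at most a factor $\sqrt{nm}$.
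\end{proof}

A grid in $V$ would still have far too many points. The next lemma shows that the reachable profiles occupy only a small part of this space.

\begin{lemma}\label{lem:cover}
The reachable profiles can be divided into at most $e^{CW/\ell}$ classes such that any two profiles $q,q'$ in one class have the same support and $\|\xi(q)-\xi(q')\|_\infty\le e^{-\ell}$.
\end{lemma}
\begin{proof}
We assign to each profile a record with at most $e^{CW/\ell}$ possible values. Profiles with the same record form a class.

\emph{Step 1: heavy cells.} Let $\Lambda_i$ be the integral of $h_i$ over the history. The cost bound gives $\sum_i\Lambda_i\le W$. By~\eqref{eq:cell}, the values $\Lambda_i$ within a cell differ by a factor of at most $2$. Call a cell \emph{heavy} if some member has $\Lambda_i>\tau$. The heavy cells contain at most $2W/\tau$ sub-trees in total. We record the set of heavy cells. For each of their members we also record the support of $q_i$ and its coordinates of $\xi$, rounded down to multiples of $e^{-\ell}$. This gives at most $(W^Ce^\ell)^{CW/\tau}\le e^{CW/\ell}$ possibilities and settles these sub-trees.

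Now fix a core cache $v$, of which there are fewer than $m$. In the remaining steps $i\in I_v$ lies in no heavy cell, so $\Lambda_i\le\tau$.

\emph{Step 2: the end of the word.} Let the \emph{anchor} be the end of the last $\bT$-step of duration at least $e^{-\tau}$ during which $x_v=1$. If there is none, let it be the start of the history. Let $\bar p_i$ be the normalized vector of sub-tree $i$ at the anchor. By Lemma~\ref{lem:matrix}(b),
\begin{equation}\label{eq:interior}
\bar p_i(y)\ge ce^{-m\tau}\qquad\text{for all }y .
\end{equation}
Cache $v$ cycles through state $1$, state $0$ and fetching, and its word has at most one mark per cycle. It leaves state $1$ only in a $\bU$-step. Each such departure after the anchor, except one at the anchor itself, follows a $\bT$-step shorter than $e^{-\tau}$, which costs at least $\tau$. So after merging adjacent letters with the same generator, at most $CW/\tau$ letters follow the anchor.

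We record their kinds, and the logarithms of their parameters rounded down to multiples of $e^{-\ell}W^{-3}$. There are again at most $e^{CW/\ell}$ possibilities. By Lemma~\ref{lem:matrix}(a), the products $S_i,S_i'$ of these letters for two profiles with the same record satisfy
\begin{equation}\label{eq:tail}
S_i'\approx_{Ce^{-\ell}/W}S_i .
\end{equation}

\emph{Step 3: the distant past is forgotten.} Let $\tau'=\lceil C_1\tau\rceil$, with a constant $C_1$ chosen below. Let $M_i$ be the product of the letters in the window of $\tau'$ time units before the anchor, cutting a letter if necessary. If less time has elapsed, the window is the whole word before the anchor. We claim that
\begin{equation}\label{eq:forget}
u_iM_i\one\ge\frac{e^{-\tau}}m,\qquad
\Big\|\bar p_i-\frac{u_iM_i}{u_iM_i\one}\Big\|_1\le e^{-(m+2)\tau}.
\end{equation}
Let $p$ be the normalized vector at the start of the window. Marks only add mass, so $pM_i\one\ge e^{-\Lambda_i}\ge e^{-\tau}$. As $p\le mu_i$, the first claim follows. If the window starts at the beginning of the history, then $p=u_i$ and the second claim is trivial.

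Otherwise divide each mark by $1+\zeta\kappa m$. This scales $M_i$ by a factor in $[1/2,1]$ and makes every letter substochastic. Add an absorbing state to make the letters stochastic, and cut the window into blocks of unit duration. In each block one of the three generators, say $G$, acts for a total time $s\in[1/3,1]$. A letter of duration $t>0$ is entrywise at least $e^{-\kappa mt}I$, and a scaled mark is at least $I/(1+\zeta\kappa m)$. Hence the matrix of the block is at least $ce^{sG}$, the absorbing state included.

Run two independent chains through the window, starting from $p$ and from $u_i$. By Lemma~\ref{lem:matrix}(b,c), each block ends with the chains in the same state, or with one of them absorbed, with conditional probability at least $c$. Now $(pM_i)(y)\,(u_iM_i\one)$ is, up to the scaling, the probability that the first chain ends in $y$ and the second survives. Likewise $(u_iM_i)(y)\,(pM_i\one)$ corresponds to this event with the roles exchanged. Exchanging the two paths after the first block end at which they meet shows that meeting paths contribute equally to both. Therefore
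\[
\big\|(u_iM_i\one)\,pM_i-(pM_i\one)\,u_iM_i\big\|_1\le8(1-c)^{\tau'} .
\]
Dividing by $(pM_i\one)(u_iM_i\one)\ge e^{-2\tau}/m$ proves~\eqref{eq:forget} for $C_1$ large enough.

\emph{Step 4: the window.} For each pattern, $u_iM_i$ is the value at $\theta_i$ of one entire function of at most $d$ variables. Its $\ell_1$-norm is at most $e^{C\tau}$ when all variables have modulus at most $2\kappa$, because the window has duration at most $\tau'$ and the marks contribute a factor of at most $2$. By Cauchy's estimate, its Taylor polynomial at $0$ of degree $C\tau$ approximates it on $[0,\kappa]^d$ to within $e^{-(m+4)\tau}$. This polynomial has at most $C\tau^d$ coefficients, each of modulus at most $e^{C\tau}$.

We record these coefficients rounded down to multiples of $e^{-C_2\tau}$. The number of possibilities is at most $e^{C\tau^{d+1}}$, and $\tau^{d+1}=\ell^{2d+2}=W/\ell$. For a large constant $C_2$, equal records give $\|u_iM_i-u_iM_i'\|_1\le3e^{-(m+4)\tau}$. By~\eqref{eq:forget} we get $\|\bar p_i-\bar p_i'\|_1\le3e^{-(m+2)\tau}$, and then~\eqref{eq:interior} gives $\bar p_i'\approx_{e^{-\tau}}\bar p_i$.

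Finally, $q_i$ is proportional to $\bar p_iS_i$. By~\eqref{eq:tail}, $q_i$ and $q_i'$ have the same support, and their coordinates of $\xi$ differ by at most $C(e^{-\tau}+e^{-\ell}/W)\le e^{-\ell}$.
\end{proof}

\subsection{Recombination}
The algorithm does not compute the classes of Lemma~\ref{lem:cover}. They serve only to bound the number of patches found by a greedy search.

\begin{lemma}\label{lem:recomb}
From a list of $N'$ reachable particles with potential $\Phi$ one can select at most $N_0=\exp(CW\log W/\ell)$ particles and reweight them so that the potential is unchanged and the represented measure changes by at most $e^{-W}\Phi$ in $\|\cdot\|_\circ$. This takes at most $n(N_0N')^C$ operations.
\end{lemma}
\begin{proof}
Group the particles by core state, cost, sign of the weight and support. In each group choose greedily a maximal set of \emph{centers} whose vectors $\xi$ are more than $e^{-\ell}$ apart in the maximum norm. Assign each particle to a center within distance $e^{-\ell}$. The particles assigned to one center form a \emph{patch}. By Lemma~\ref{lem:cover} there are at most $2m(W+1)e^{CW/\ell}$ patches.

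Consider a patch with core state $x$ and center $q^0$. For a member $q$ put $z=\xi(q)-\xi(q^0)$. Then $[x,q]=[x,q^0e^z]$, where the product is entrywise. Fix $\varphi$ with $\|\varphi\|_*\le1$. The function $F(z)=[x,q^0e^z]\varphi$ is holomorphic and bounded by $1$ on the complex ball $\|z\|_\infty\le1/20$, since $q^0e^z$ is admissible there. Lemma~\ref{lem:dim} gives $\|z-\Pi z\|_\infty\le2e^{-2W}$, and so $\|\Pi z\|_\infty\le2e^{-\ell}$. Let $F_k$ be the Taylor polynomial of $F$ of degree $k=\lceil2W/\ell\rceil$. Cauchy's estimate along complex lines yields
\[
|F(z)-F_k(\Pi z)|\le80e^{-2W}+2(40e^{-\ell})^{k}\le\tfrac12e^{-W}.
\]

There are at most $J=(1+\dim V)^k\le\exp(CW\log W/\ell)$ monomials of degree at most $k$ in the coordinates of $\Pi z$ with respect to a basis of $V$. By Carath\'eodory's theorem, a non-negative combination of vectors in $\mathbb R^J$ is a non-negative combination of at most $J$ of them. We can therefore keep at most $J$ members of the patch, with weights of the same sign, and preserve the weighted sum of every monomial. This choice does not depend on $\varphi$. It preserves the total weight of the patch, hence its potential, and also the weighted sum of $F_k(\Pi z)$. The error is thus at most $e^{-W}$ times the absolute weight of the patch.

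An orthogonal basis of $V$ takes $nW^C$ operations, and so does each projection. Each distance takes $Cn$ operations. The Carath\'eodory step removes one particle at a time by Gaussian elimination.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from the initial particle and repeat the following $K$ times.
\begin{enumerate}
\item Replace each particle by its descendants along all terms $\bU\bL^j\bT$, $j<m$, of~\eqref{eq:P}.
\item Delete the particles of cost greater than $W$.
\item Apply Lemma~\ref{lem:recomb}.
\end{enumerate}
Let $\sigma_s$ be the measure represented after $s$ repetitions. By Lemmas~\ref{lem:step} and~\ref{lem:recomb}, every list that occurs has potential at most $W^{CK}\le e^{W/10}$. By Lemmas~\ref{lem:stable} and~\ref{lem:step}, the first step errs by at most $Ce^{-W}e^{W/10}$. The deleted particles have total absolute weight at most $e^{-W/2}e^{W/10}$. Recombination errs by at most $e^{-W}e^{W/10}$. Hence $\|\sigma_{s+1}-\sigma_s\bP\|_\circ\le e^{-W/3}$, and Lemma~\ref{lem:stable} gives
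\[
\|\sigma_K-\sigma_0\bP^K\|_\circ\le K2^{mK}e^{-W/3}\le\eps/4 .
\]
Together with $\|\sigma_0\bP^K-\pi\|_1\le\eps/2$ and~\eqref{eq:additive}, this proves the error bound for $\sigma=\sigma_K$.

No list has more than $W^CN_0$ particles, and one successor takes at most $nW^C$ operations. The total is at most $nN_0^C$. Finally,
\[
\log N_0=CW^{1-1/(2d+3)}\log W\le CD^{1-1/(2d+3)}\log^3D.\qedhere
\]
\end{proof}

\section{Limits of Exact Reduction}\label{sec:lower}

We now show that no exact lumping can replace Theorem~\ref{thm:main}. Consider a root with TTL rate $\mu$ and an exponential delay of rate $\delta$. It has $n$ leaves with Poisson requests, exponential TTLs and exponential delays. Fix all rates except $\mu$.

\begin{definition}
An \emph{exact linear model of order $k$} is a $k\times k$ matrix $\hat Q(\mu)$ and a column vector $\hat g(\mu)$, both affine in $\mu$, with the following property. For all $\mu$ in some open interval, the equations $\hat\pi\hat Q(\mu)=0$ and $\hat\pi\one=1$ have a unique solution, and $\hat\pi\hat g(\mu)$ is the rate of system misses.
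\end{definition}

The MAP of the hierarchy is such a model. So is each lumping of this MAP by a partition that is valid on an interval of values of $\mu$.

\begin{theorem}\label{thm:lower}
For every $n$ there are leaf rates in $[1,2]$ such that, for all but finitely many $\delta>0$, every exact linear model has order at least $3^n$. There are also identical leaves with rates in $[1,2]$ for which the same holds with the bound $\binom{n+2}{2}$.
\end{theorem}

The proof is in Sect.~\ref{app:lower}. The root has three states, so for identical leaves of this kind the lumping of~\cite{ER} is optimal among exact linear models up to a factor of $3$. For $\mu,\delta\in[1,2]$ all these trees satisfy Assumption~\ref{ass} with $m=3$ and $\kappa=2$.

\section{Conclusions}\label{sec:concl}

We showed that symmetry is not needed to evaluate a wide TTL hierarchy under network delays. For bounded sub-trees below a bounded core, with rates in a fixed interval, $(n/\eps)^{o(1)}$ product distributions determine all hit probabilities to within $\eps$. They can be found in $n^{1+o(1)}\eps^{-o(1)}$ operations, whereas exact linear models of the same trees can require exponentially many states. Our proof does not cover trees in which both the core and the sub-trees grow, or rates that scale with $n$. It also leaves open whether a cost polynomial in $n$ and $\log(1/\eps)$ is possible under delays.

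\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:reach}}\label{app:reach}
\begin{proof}
Under $R_i$ the parent of the top cache is always fetching. We bring the caches into their initial phases from the top down. A cache that has been treated then stays in that phase, because its parent is fetching.

Suppose the next cache $v$ is not in its initial phase. Let it finish any fetch and expire, so that it is in state $0$. Go down a path from $v$ to a leaf and bring each cache on it to state $0$ in the same way. This is possible because its parent is in state $0$. Then advance the request process of that leaf to its next request, which puts $v$ into its initial phase. Only $v$ and its descendants have changed.

Once all caches are in their initial phases, requests no longer change them. Each irreducible request process can then be moved to a fixed phase.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}
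\begin{proof}
Put $X=G+2\kappa mI$. Then $X\ge|G|$ entrywise, the diagonal of $X$ is positive, and its non-zero entries lie in $[c,C]$. So $X^m$ and $X^{m-1}$ have the same support, and $X^m\le CX^{m-1}$. It follows that $X^k\le CX^{k-1}$ for all $k\ge m$, and
\[
t\frac{d}{dt}e^{tX}=\sum_k k\frac{t^kX^k}{k!}\le(m+Ct)e^{tX}.
\]
Integrating from $t$ to $(1+\eta)t$ gives $e^{(1+\eta)tX}\le e^{C\eta(1+t)}e^{tX}$. Comparing power series gives
\[
\big|e^{t(X+\tilde G-G)}-e^{tX}\big|\le e^{(1+\eta)tX}-e^{tX}.
\]
Multiplying by $e^{-2\kappa mt}$ proves (a).

For (b), keep only the term of a shortest path in the series of $e^{tX}$. This proves the first bound, and by irreducibility also the second for $t\le1$. For $t>1$ use $e^{tQ_i}=e^{(t-1)Q_i}e^{Q_i}$, where the first factor is stochastic.

The first part of (c) follows from (b) and Lemma~\ref{lem:reach}. For the second, $\one-e^{tA_i}\one=\int_0^te^{sA_i}B_i\one\,ds$. From any state, a shortest $Q_i$-path to the support of $B_i\one$ uses only transitions of $A_i$, so (b) applies.
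\end{proof}

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
\begin{proof}
Equations \eqref{eq:P}--\eqref{eq:L} describe a Markov process on pairs $(x,q)$. A round starts with a move of $x$ according to $\bU$ and ends at rate $\nu$. In between, $q_i$ evolves by $G_i^x$. Sub-tree $j\in I_v$ calls with intensity $h_j$, which replaces $q_j$ by $q_jB_j$ and $x$ by $x^v$. The mean of the product distribution reached after $K$ rounds is $[x,q]\bP^K$.

\emph{Step 1: filling the core.} We claim that there is a constant $s_0$ such that, from any start and for any $t$, the following event $\mathcal E_t$ has probability at least $g(t)=ce^{-\nu t}$: round $s_0$ lasts at least $t$, and all core caches are in state $1$ throughout it.

We prescribe the moves of $\bU$ as a function of the past. Each possible move, including no move, has probability at least $c$. We bring the core caches to state $1$ from the top down and never let a treated cache expire. If the next cache $v$ is fetching, at most $m$ moves complete its fetch.

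If $v$ is in state $0$, choose a downward path in the core from $v$ to a cache $v'$ with $I_{v'}\ne\emptyset$. While $v$ stays in state $0$, bring the caches on this path to state $0$ one after another. A call that disturbs a cache already emptied also makes $v$ fetch, which is the previous case. Once the path is empty, prescribe a round with no move and length at least $1$. By Lemma~\ref{lem:matrix}(c), applied to one sub-tree in $I_{v'}$, cache $v$ starts fetching in this round with probability at least $c$. The whole procedure uses a bounded number of rounds. Padding it by rounds with no move proves the claim.

\emph{Step 2: a distance.} For non-negative vectors with the same support, Hilbert's projective distance is
\[
\rho(p,p')=\log\max_y\frac{p(y)}{p'(y)}+\log\max_y\frac{p'(y)}{p(y)},
\]
with maxima over the support. It is infinite if the supports differ. Multiplication by a non-negative matrix does not increase it. Birkhoff's theorem~\cite{Birkhoff} states that a matrix whose image has $\rho$-diameter $\Delta<\infty$ contracts $\rho$ by the factor $\tanh(\Delta/4)$. The entries of $e^{Q_i}$ lie in $[c,1]$, so
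\begin{equation}\label{eq:birk}
\rho(pe^{tQ_i},p'e^{tQ_i})\le C_3e^{-c_3t}\min\{1,\rho(p,p')\}\qquad(t\ge1)
\end{equation}
for some constants $c_3,C_3$. For two pairs put $\bar\rho=\max_i\rho(q_i,q_i')$ if $x=x'$, and $\bar\rho=\infty$ otherwise. If $\bar\rho$ is finite, corresponding entries of the normalized vectors differ by a factor of at most $e^{\bar\rho}$, and so do $h_j$ and $h_j'$. In all cases $\|[x,q]-[x',q']\|_1\le2n\min(1,\bar\rho)$.

\emph{Step 3: coupling.} Choose $t_0\ge1$ with $C_3e^{-c_3t_0}\le1/2$. Put
\[
g=g(t_0),\qquad b=ms_0,\qquad a=8b/g,\qquad \psi=\min(1,a\bar\rho).
\]
We couple two copies of the process over $s_0$ rounds and write $\psi'$ for the new value of $\psi$.

Suppose $\psi<1$. Use the same round lengths and the same moves of $\bU$. Let $j$ call in both copies at rate $\min(h_j,h_j')$, and in one copy alone at the remaining rate. A call in one copy alone is a \emph{failure}, after which the copies run independently. Until a failure $\bar\rho$ does not increase, so each call is a failure with conditional probability at most $1-e^{-\bar\rho}\le\bar\rho$. A failure thus occurs with probability at most $b\bar\rho=g\psi/8$. If there is no failure and $\mathcal E_{t_0}$ occurs, then $\bar\rho$ is at least halved by~\eqref{eq:birk}. This has probability at least $7g/8$. Hence
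\[
\mathbb E\psi'\le g\psi/8+(1-7g/16)\psi\le(1-g/4)\psi .
\]

Suppose $\psi=1$. Choose $t_1\ge1$ with $C_3e^{-c_3t_1}\le1/(2a)$ and run the copies independently. With probability at least $g(t_1)^2$ the event $\mathcal E_{t_1}$ occurs in both, and then $\psi'\le1/2$ by~\eqref{eq:birk}.

In both cases $\mathbb E\psi'\le(1-c)\psi$. Iterating, and using that $\bP$ does not increase $\ell_1$-distances, proves the lemma for product distributions. Every distribution is a mixture of point masses, so the general case follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
The rate $M(\mu,\delta)$ of system misses is a rational function of $\mu,\delta>0$. If an exact linear model of order $k$ exists for some $\delta$, then by Cramer's rule $M(\cdot,\delta)$ is a ratio of polynomials of degree at most $k$.

We first let $\delta\to\infty$. Write $Q,A,B,R$ for the Kronecker sums of the leaf matrices. Observed at the expiries of the root, the leaves form a Markov chain with transition matrix
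\[
(-A)^{-1}B\cdot\delta(\delta I-R)^{-1}\cdot\mu(\mu I-Q)^{-1}.
\]
This matrix converges to a positive matrix, so its stationary distribution converges. The mean length of a cycle between two expiries converges as well, and the mean number of misses per cycle tends to $1$. Hence $M(\mu,\delta)$ tends to the miss rate $M_\infty(\mu)$ of the tree whose root has no delay.

In that tree the leaves are independent. Generate the expiries of the root by a Poisson clock of rate $\mu$. The root is in state $0$ exactly when no leaf has forwarded a request since the last ring. Misses and expiries alternate, so
\[
M_\infty(\mu)=\mu-\mu^2\int_0^\infty e^{-\mu t}\prod_iE_i(t)\,dt ,
\]
where $E_i(t)$ is the stationary probability that leaf $i$ forwards nothing in an interval of length $t$. The requests forwarded by leaf $i$ form a renewal process whose gaps are sums of three independent exponential variables. If their rates $r_{i1},r_{i2},r_{i3}$ are distinct, then $E_i(t)$ is a positive multiple of
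\[
\sum_{a=1}^3\frac{e^{-r_{ia}t}}{r_{ia}}\prod_{b\ne a}\frac{r_{ib}}{r_{ib}-r_{ia}},
\]
and no coefficient vanishes. If all $3n$ rates are linearly independent over $\mathbb Q$, then $M_\infty$ has $3^n$ distinct poles. If the leaves are identical and their three rates are linearly independent over $\mathbb Q$, then by the multinomial theorem it has $\binom{n+2}{2}$ distinct poles.

Now suppose that models of order at most $k$ exist for infinitely many $\delta$. For each such $\delta$, the $2k+2$ functions $\mu^s$ and $\mu^sM(\mu,\delta)$, $0\le s\le k$, are linearly dependent. So the determinant of their values at any fixed $2k+2$ positive points vanishes. This determinant is rational in $\delta$. It therefore vanishes for all $\delta$, and also in the limit. Since the points were arbitrary, the functions $\mu^s$ and $\mu^sM_\infty(\mu)$ are linearly dependent. Thus $M_\infty$ is a ratio of polynomials of degree at most $k$ and has at most $k$ poles. This gives both bounds.
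\end{proof}

\end{document}
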